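# On the Compressive Power of Symmetry in Deep Rectifier Networks: A Threshold at Dimension Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Bennamoun and Boussaid represent a regular polygon with $N$ sides by a rectifier network of $O(\log N)$ units, and attribute such savings to the symmetry of the class boundary. This paper asks whether symmetry is enough: if all $N$ facets of a convex classifier are equivalent under its symmetry group, does it have a network of size polynomial in $\log N$? The answer changes at dimension eight. In dimension at most seven, every polytope whose facets form $r$ orbits is represented exactly by a network of $r(\log N)^{O(1)}$ units, whatever the group. In dimension eight, some polytopes with a single orbit under a cyclic group admit no such network, even approximately, unless $\mathrm{NP}\subset\mathrm{P/poly}$. This lower bound allows weights of quasi-polynomial magnitude in $N$. The threshold has a geometric cause: a sum of four sinusoids on a plane can have a flat and curved valley, while a sum of three cannot, even in the limit.

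## 1. Introduction

An et al. (2017) measure a piecewise linear (PWL) classifier by its *boundary resolution*, the number of facets of its decision boundary. Their basic construction folds the plane along successive mirrors of a regular polygon, so that a few more units double the resolution. They conclude that depth compresses a boundary by exploiting its symmetry.

Folding requires mirrors, and many finite groups have none. In $\mathbb R^4$, for example, a cyclic group can rotate two orthogonal planes by $2\pi/n$ and $2\pi a/n$. The polytope cut out by one orbit of halfspaces has $n$ facets and a description of $O(\log n)$ bits. It is natural to ask whether it also has a small network.

We determine the dimensions in which symmetry guarantees one. The contributions are as follows.

i) **An obstruction in dimension eight** (Sec. 4). We construct polytopes with one orbit of facets whose membership problem encodes an NP-complete problem. The dimension stays fixed, and only the order of the group grows.

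ii) **A geometric explanation of the threshold** (Sec. 5). In dimension at most seven, finding the active facet amounts to optimizing three sinusoids over a lattice. This problem is not convex, but its valleys are nearly straight. That is enough for a polynomial-time branching procedure.

iii) **Exact compression up to dimension seven** (Sec. 6). For every finite symmetry group, we build a network with polylogarithmically many units per orbit of facets. It is correct at every real input. This result is unconditional.

Section 2 reviews earlier work, and Section 3 reduces symmetric classifiers to sums of sinusoids. Sections 4–6 prove the results above, and Section 7 concludes.

## 2. Related Work

The planar construction of An et al. is closely related to the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski (2001). Kaibel and Pashkovich (2011) extended that method to finite reflection groups, and Montúfar et al. (2014) used folding to count linear regions.

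For other groups, the closest results concern particular families. Bogomolov et al. (2015) give polylogarithmic extended formulations of certain cyclic polytopes in fixed dimension. Fawzi et al. (2016) give small semidefinite lifts of trigonometric cyclic polytopes. Smilansky (1990) studies the faces of orbit polytopes of cyclic groups in $\mathbb R^4$. Hertrich and Loho (2024) relate extended formulations to network size, while Valerdi (2024) and Brunck et al. (2026) study the depth of exact representations.

Maximizing an inner product over an orbit is the *max filter* of Cahill et al. (2022). Hardness for such problems is known when the dimension grows; see also Bürgisser et al. (2024) for torus actions. We know of no earlier hardness result in fixed dimension, and of no polylogarithmic construction covering all finite groups even in dimension four.

Our reduction adapts the observation of De Loera et al. (2006) that the quadratic congruences of Manders and Adleman (1978) make quartic integer minimization hard in the plane. Del Pia et al. (2016) show that the cubic case is tractable. Our branching follows Lenstra (1983). Digit extraction is taken from Bartlett et al. (1998), and repairing its failures by a median from Lu et al. (2021).

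## 3. Symmetric PWL Classifier Boundaries

A *rectifier network* is a sequence of units, each the positive part of an affine combination of the inputs and earlier units. Its output is another such affine combination, and its *size* is the number of units. Biases count as weights. The identity $u=u_+-(-u)_+$ converts it to a layered network of polynomially related size.

Let
$$P=\{x\in\mathbb R^d:\langle x,y\rangle\le1\text{ for all }y\in\mathcal Y\}$$
be a bounded polytope with $N=|\mathcal Y|$ facets. Its *gauge* is
$$\|x\|_P=\max_{y\in\mathcal Y}\langle x,y\rangle ,$$
and $\|x\|_P-1$ is a convex PWL classifier of resolution $N$. The group $G$ of orthogonal maps preserving $P$ permutes $\mathcal Y$. We write $r$ for the number of orbits. Since $\mathcal Y$ spans $\mathbb R^d$, we have $|G|\le N^d$.

Throughout, $d$ is fixed, logarithms are binary, and $c,C$ denote positive constants that may change from line to line.

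**Lemma 1.** *Let $2k+1\ge d$. The gauge of $P$ is the maximum of $O(r)$ functions of the form $\ell(x)+h_\Lambda(z(x))$. Here $\ell:\mathbb R^d\to\mathbb R$ and $z:\mathbb R^d\to\mathbb C^k$ are real linear maps,*
$$h_\Lambda(z)=\max_{\theta\in\Lambda}\sum_{j=1}^k\operatorname{Re}(z_je^{i\theta_j}),$$
*and $\Lambda$ is a lattice with $2\pi\mathbb Z^k\subset\Lambda\subset\frac{2\pi}n\mathbb Z^k$ for some $n\le N^d$.*

**Proof:** By Jordan's theorem, $G$ has an abelian subgroup whose index is bounded in terms of $d$. This subgroup splits $\mathbb R^d$ into planes, on which it acts by rotations, and lines, on which it acts by signs. A further subgroup $G_0$, of index at most $2^d$, fixes the lines pointwise.

The set $\mathcal Y$ is a union of $O(r)$ orbits of $G_0$. Identify each plane with $\mathbb C$. On the orbit of $y$, take $z_j=\bar x_jy_j$, and let $\ell$ be the contribution of the lines. Let $\Lambda$ consist of all vectors of rotation angles, and put $n=|G_0|$. If there are fewer than $k$ planes, add zero terms. ∎

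Thus three sinusoids suffice for $d\le7$, and a fourth first appears at $d=8$.

## 4. Limit on the Compressive Power of Symmetry

For a large integer $L$, put $B=2^L$, $q=B^{10}$ and $p=q^2+1$. Let $\mathcal Y_L\subset\mathbb C^4=\mathbb R^8$ consist of the points
$$y(s,t)=\big(e^{2is},e^{2it},e^{i(s+t)},e^{i(s-t)}\big),\qquad s=\frac{\pi\mu}p,\quad t=\frac{\pi\nu}q,\quad \mu,\nu\in\mathbb Z.$$
They form one orbit of the group $(\mathbb Z_{2p}\times\mathbb Z_{2q})/\langle(p,q)\rangle\cong\mathbb Z_{2pq}$. They also lie on a sphere, so the corresponding polytope $P_L$ has exactly $N=2pq$ facets.

By orthogonality of characters, $\langle x,y\rangle$ has mean zero and mean square $|x|^2/2$ on the orbit. Since $|y|=2$, it follows that
$$|x|/8\le\|x\|_{P_L}\le2|x|.\tag{1}$$

Manders and Adleman (1978) proved that the following problem is NP-complete: given integers $0\le a<b$ and $\ell\ge1$ in binary, decide whether
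$$\nu^2\equiv a\pmod b\quad\text{for some integer }\nu\text{ with }|\nu|<\ell.\tag{2}$$

**Lemma 2.** *From an instance of (2) with $b,\ell\le B$, one can compute a point $x\in[-2,2]^8$, in time polynomial in $L$ and the number of digits required, with the following property. If (2) is solvable then $\|x\|_{P_L}\ge1+N^{-2}$, and otherwise $\|x\|_{P_L}\le1-N^{-2}$.*

**Proof:** Choose an integer $\mu_0$ so that $s_0=\pi(\mu_0+a/b)/p$ lies in $(0,\pi/4)$ and
$$\tan s_0=\frac{2q^2}{\pi bp}+O(1/p).$$
Put $\sigma=\sin s_0$, $u=\pi\cos s_0/(bp)$ and $\delta=(uq/\pi\ell)^2$. Then $1/(Bp)\le u\le\pi/p$. Define
$$g(s,t)=(\sin s-\sigma\cos t)^2+\delta\sin^2t .$$
Expanding the square gives $g=g_0-\langle x_0,y(s,t)\rangle$, where
$$g_0=\tfrac12(1+\sigma^2+\delta),\qquad x_0=\big(\tfrac12,\tfrac12(\delta-\sigma^2),i\sigma,i\sigma\big).$$
Hence $\|x_0\|_{P_L}=g_0-\min g$, with the minimum taken over the grid.

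The function $g$ and the grid are invariant under $(s,t)\mapsto(s+\pi,t+\pi)$ and under $s\mapsto\pi-s$. Suppose that $g\le2u^2$ at a grid point. The second term of $g$ and the first symmetry let us assume $|\nu|\le CB$. The first term and the second symmetry then let us assume $|\mu-\mu_0|\le CB^2$. In this range, Taylor expansion gives
$$\sin s-\sigma\cos t=u\big(b(\mu-\mu_0)+\nu^2-a\big)+O(B^4/p^2),$$
and therefore
$$\frac{g}{u^2}=\big(b(\mu-\mu_0)+\nu^2-a\big)^2+\frac{\nu^2}{\ell^2}+O(B^{-12}).\tag{3}$$

A solution of (2) gives a point in this range where the main term of (3) is at most $1-1/B$. If there is no solution, the main term is always at least $1$. Set
$$T=g_0-u^2\Big(1-\frac1{2B}\Big),\qquad x=\frac{x_0}T.$$
The claim follows because $0.49\le T\le1$ and $u^2/(4B)\ge N^{-2}$. ∎

The next theorem turns this encoding into a lower bound, both for the classifier function and for the volume of the misclassified set.

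**Theorem 3.** *For every $d\ge8$ there are polytopes $P_L\subset\mathbb R^d$ with one orbit of $N=2^{\Theta(L)}$ facets such that either of the following implies $\mathrm{NP}\subset\mathrm{P/poly}$.*

*(a) For all large $L$, some network of size $L^{O(1)}$, with real weights of magnitude at most $2^{L^{O(1)}}$, approximates $\|\cdot\|_{P_L}$ within $N^{-3}$ on $[-2,2]^d$.*

*(b) For all large $L$, some network $f$ of size $L^{O(1)}$, with rational weights of $L^{O(1)}$ bits, satisfies*
$$\big|\{f\le0\}\,\triangle\,P_L\big|\le N^{-3d-1}|P_L|.$$

**Proof:** For $d>8$, replace $\mathcal Y_L$ by the orbit $\mathcal Y_L\times\{\pm1\}^{d-8}$. This adds the $\ell_1$ norm of the new coordinates to the gauge, so Lemma 2 still applies.

In case (a), round the weights and the query of Lemma 2 to sufficiently many, but polynomially many, bits. The output changes by at most $N^{-3}$. A Boolean circuit of polynomial size can evaluate the rounded network, and so decides (2).

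In case (b), take a dyadic cube of side $\Theta(N^{-3})$ containing the query. By (1), it lies entirely inside or entirely outside $P_L$, and only an $O(1/N)$ fraction of it is misclassified.

If $f$ has $m$ units, the indicator of $\{f\le0\}$ changes value at most $O(2^m)$ times on any line. We may therefore discretize a uniform point of the cube, one coordinate at a time, with $m+O(1)$ random bits per coordinate. This changes the error probability by less than $1/10$. Evaluating $f$ at that point decides (2) with error probability below $1/3$. Repeat the test polynomially many times, take the majority, and fix random bits that work for all instances of the given length. ∎

## 5. Locating the Optimum of Three Sinusoids

The reduction above places lattice points along a flat parabolic valley. We first show that three sinusoids cannot form such a valley, and then use this fact to locate their optimum on a lattice.

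### 5.1 Valleys

Call a function
$$F(x)=c_0+\sum_{j=1}^3r_j\cos(\langle\alpha_j,x\rangle-\varphi_j)$$
on $\mathbb R^q$, $q\le3$, a *wave* with frequencies $\alpha_j$. Its amplitudes may be arbitrarily large and may nearly cancel. The following standard estimate is uniform in them.

**Lemma 4.** *Let $F$ be a wave with frequencies bounded by a constant. On each fixed bounded subset of $\mathbb C^q$, every fixed derivative of $F$ is bounded by $C\sup_{[0,1]^q}|F|$.*

**Proof:** In each variable, $F$ solves a monic linear differential equation of order seven whose constant coefficients lie in a compact set. For a solution with initial data of norm one, the supremum on $[0,1]$ is positive and depends continuously on the data and coefficients. It is therefore bounded below.

Thus the supremum on $[0,1]$ controls the initial data, and hence the solution on any fixed complex disc. Apply this in each variable in turn, and use Cauchy's estimates. ∎

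Let $F(s,t)$ be a wave with frequencies at most $1$. Suppose that $|F_t(0,0)|\le6$ and that
$$|F_{tt}-1|\le0.01,\qquad|F_{st}|\le0.01\qquad\text{on }[-10,10]^2.\tag{4}$$
The equation $F_t(s,\gamma(s))=0$ then defines an analytic *valley* with $|\gamma|<7$ and $|\gamma'|\le1/99$. Write $V(s)=F(s,\gamma(s))$ for its height and $T_a(s)=\gamma(a)+\gamma'(a)(s-a)$ for its tangent at $a$.

**Lemma 5.** *If $V$ oscillates by at most $h$ on a closed interval $I\subset[-2,2]$, then*
$$|\gamma(s)-T_a(s)|\le C\sqrt h\qquad\text{for all }a,s\in I.$$

**Proof:** Otherwise there is a sequence of examples in which $w=\max_I|\gamma-T_a|$ is positive and $h/w^2\to0$. Rescale each example by
$$s=a+|I|\sigma,\qquad t=T_a(s)+w\tau,\qquad \widehat F=\frac{F-V(a)}{w^2}.$$
The variable $\sigma$ ranges over an interval of length one containing $0$. Since $w<1$, the frequencies remain bounded. By (4), $\widehat F$ is bounded on this interval times $[-2,2]$.

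By Lemma 4, a subsequence converges, with all derivatives, to an entire function $\Phi$. It has $\Phi_{\tau\tau}\ge0.99$ on the limiting rectangle, and it vanishes along its valley $\widehat\gamma$. We have $\widehat\gamma(0)=\widehat\gamma'(0)=0$ and $\max|\widehat\gamma|=1$, so $\widehat\gamma''\ne0$ somewhere. Translate that point to the origin and shear so that the tangent is horizontal. Calling the new coordinates $s,t$, we obtain
$$\Phi=\beta(t-\kappa s^2)^2+\cdots,\qquad\beta\kappa\ne0.$$
Here $s$ has weight one, $t$ has weight two, and the omitted terms have weight at least five. The leading terms of four derivatives are
$$\Phi_{sst}\sim-4\beta\kappa,\quad \Phi_{sss}\sim24\beta\kappa^2s,\quad \Phi_t\sim2\beta(t-\kappa s^2),\quad \Phi_s\sim-4\beta\kappa s(t-\kappa s^2).$$
These have weights $0,1,2,3$, so the four derivatives are linearly independent.

On the other hand, every derivative of odd order of a wave lies in the span of the three functions $\sin(\langle\alpha_j,x\rangle-\varphi_j)$. Any four such derivatives are therefore dependent. Normalizing the coefficients of a dependence and passing to a subsequence gives a dependence for $\Phi$, a contradiction. ∎

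### 5.2 The Branching Problem

Fix $\Lambda$ as in Lemma 1, with $k=3$. A *flat* $E$ is an affine subspace spanned by points of $\Lambda$. We describe it by a base point $\theta^E\in\Lambda\cap E$ and a basis of $(\Lambda\cap E)-\theta^E$, written as integer vectors in units of $2\pi/n$. Let $H\ge n$ be a large bound on these integers.

Call $z\in\mathbb C^3$ *reduced* for $E$ if $z_j=0$ whenever one of the following is constant on $E$: the coordinate $\theta_j$, or $\theta_j+\theta_l$ or $\theta_j-\theta_l$ for some $l<j$. Given a reduced $z$ with $\frac12\le\max|z_j|\le2$, put
$$f(\theta)=-\sum_{j=1}^3\operatorname{Re}\big(z_je^{i(\theta_j-\theta_j^E)}\big),\qquad\eta=H^{-A}.$$
The large constant $A$ is chosen last, and exponents written $C$ below do not depend on it. A point $p\in\Lambda\cap E\cap[0,2\pi]^3$ is *near-optimal* if $f(p)\le f(\theta)+\eta$ for all $\theta\in\Lambda\cap E$.

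Our task is to list, in time polynomial in $\log H$, flats of dimension $\dim E-1$ that contain every near-optimal point. After perturbing $z$ by $O(\eta)$ and enlarging $\eta$ by a constant factor, we may write $f=-\sum r_j\cos(\theta_j-\varphi_j)$ with rational $r_j\ge0$ and $\varphi_j\in[0,2\pi]$.

Call a convex subset of $E$ *thin* if its lattice width is at most a sufficiently large constant. A thin set meets only $O(1)$ members of some family of parallel lattice hyperplanes of $E$. The flatness theorem bounds the lattice width of a convex set without lattice points in terms of the dimension. It has two consequences.

- **(T1)** A convex body is thin if some convex subset containing a fixed positive fraction of its volume has no lattice points.
- **(T2)** A planar convex body is thin if its area is at most the covolume of the lattice. Indeed, by averaging, some translate of its half-size copy has no lattice points.

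For a rational ellipsoid or parallelogram, basis reduction finds the lattice width up to a constant factor, together with the corresponding hyperplanes, in polynomial time (Lenstra, 1983). It therefore suffices to generate *candidates* of these shapes so that each near-optimal point lies in a thin one. We list the hyperplanes meeting each candidate found to have bounded width, and discard the others.

The numerical work consists of evaluating elementary functions, bisection, interpolation, and finding roots of univariate polynomials of degree $O(\log H)$. All of it can be done to error $H^{-A'}$, for any fixed $A'$, in polynomial time. Our comparisons have constant-factor slack. We double each candidate about its centre to absorb rounding.

**Lemma 6.** *Fix $b>0$. On every ball in $E$ of radius $H^{-b}$, the suprema of $|\nabla f|$ and $\|\nabla^2f\|$ are both at least $H^{-C}$, where $C$ depends on $b$.*

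**Proof:** The frequencies $\alpha_j$ of $f$ on $E$ are the projections of the coordinate vectors. Because $z$ is reduced, the vectors $\pm\alpha_j$ that occur are nonzero and distinct. The bound $H$ implies that their lengths and mutual distances are at least $H^{-C}$.

Let $\alpha$ belong to a largest coefficient, and let $\beta$ run over the other vectors $\pm\alpha_j$ that occur. The operator
$$\langle\alpha,\nabla\rangle^2\prod_\beta\big(\langle\alpha-\beta,\nabla\rangle-i\langle\alpha-\beta,\beta\rangle\big)$$
maps $f$ to a single exponential of modulus at least $H^{-C}$. By Lemma 4, rescaled to the ball, this modulus is at most $H^C$ times either supremum. ∎

**The case $\dim E=3$.** For a near-optimal $p$, one of $27$ translates of $\varphi$ by $2\pi\mathbb Z^3$ satisfies $\|p-\varphi\|_\infty\le\pi$. For this translate, set
$$g(\theta)=\sum_jr_j\big(1-\cos(\theta_j-\varphi_j)\big),\qquad Q(\theta)=\sum_j(r_j+\eta)(\theta_j-\varphi_j)^2.$$
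Then $g\le Q/2$ everywhere, and $Q(p)\le5g(p)+30\eta$.

Take as candidates the ellipsoids $\{Q\le2^j\cdot100\eta\}$, for $j\ge0$, up to a constant level. If $Q(p)\ge100\eta$, then $g<g(p)-\eta$ on $\{Q<Q(p)/4\}$. This set has no lattice points, so the first candidate containing $p$ is thin by (T1). Otherwise $p$ lies in the smallest candidate. That ellipsoid has extent $O(\sqrt\eta)<1/n$ in the coordinate with the largest $r_j$, so it is also thin.

**The case $\dim E=1$.** Let $v\ge2\pi/n$ be the lattice spacing. If $v>20$, at most one lattice point lies in $[0,2\pi]^3$, and we list it.

Otherwise, comparison with its two neighbours shows that a near-optimal point lies within distance $v$ of a point where $|f'|\le\eta n$. Approximate $f'$ within $\eta$, on the relevant bounded interval, by a polynomial of degree $O(\log H)$. The set where this polynomial has modulus at most $2\eta n$ consists of $O(\log H)$ intervals. Each is shorter than $v$ by Lemma 6. List the lattice points within distance $2v$ of them.

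### 5.3 Branching on a Plane

Now let $\dim E=2$. We first divide $E$ into patches on which the Hessian is almost constant relative to its norm.

**Lemma 7.** *In polynomial time one can list lattice lines and affine charts $\psi:\mathbb R^2\to E$ such that every point of $\Lambda\cap E\cap[0,2\pi]^3$ lies on a listed line or in some $\psi([-2,2]^2)$. Each chart has these properties.*

*(a) The lattice $\psi^{-1}(\Lambda)$ has covolume at least $H^{-C}$.*

*(b) For some $\Omega\ge H^{-C}$, the wave $F=\Omega^{-1}f\circ\psi$ has frequencies at most $1$. On $[-10,10]^2$, its Hessian is within $0.01$ of a fixed matrix $\operatorname{diag}(\mu,\pm1)$ with $|\mu|\le1$.*

**Proof:** Let $\kappa$ be a small constant. For each coordinate $\theta_j$ that is nonconstant on $E$, subdivide $[0,2\pi]$ dyadically. Halve an interval as long as its length exceeds both $1/n$ and $\kappa$ times its distance from the zeros of $\cos(\cdot-\varphi_j)$. This gives $O(\log H)$ intervals.

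An interval of length at most $1/n$ contains at most one lattice value of $\theta_j$. We list the corresponding lattice line, if there is one, and discard the interval. For a coordinate that is constant on $E$, we have $r_j=0$ and use the single interval $[0,2\pi]$.

Consider a triple of remaining intervals $I_1,I_2,I_3$ whose product meets $E$. Write $E$ as $\sum a_j\theta_j=\text{const}$, with integers $|a_j|\le2H^2$. Relabel so that
$$|a_3||I_3|\le|a_1||I_1|\le|a_2||I_2|.$$
Parametrize $I_1$ and $I_3$ by $s,t\in[-1,1]$. Solving for $\theta_2$ gives
$$f=G_1(s)+G_2(s+\varepsilon t)+G_3(t),\qquad|\varepsilon|\le1.$$
If $a_1=0$, then $G_2=0$ and we take $\varepsilon=0$. Each $G_j$ is a sinusoid of frequency $O(\kappa)$, and the choice of intervals gives
$$|G_j'''|\le C\kappa|G_j''|\qquad\text{on }[-50,50].\tag{5}$$

The first two terms may still cancel. Put $y=G_1''+G_2''$. Approximate $y$ within $\eta$ on $[-50,50]$ by a polynomial of degree $D=O(\log H)$, and let $Z$ be its set of complex roots, taken to be empty for a constant polynomial. Starting from $[-1,1]$, halve an interval $[s_0-\rho,s_0+\rho]$ until one of the following holds:
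$$\text{(i) }\rho\le\frac{\kappa\operatorname{dist}(s_0,Z)}D,\qquad\text{(ii) }\rho\le2|\varepsilon|,\qquad\text{(iii) }\rho\le2H^{-5}.$$
At each scale, $O(D^2)$ intervals are halved. Every final interval has $\rho\ge\max(|\varepsilon|,H^{-5})$.

Use coordinates $(\sigma,t)$ with $s=s_0+\rho\sigma$. In them the lattice has covolume at least $cH^{-4}/\rho$. This proves (a). It also shows, by (T2), that a patch of type (iii) can be replaced by $O(1)$ lines.

For the other patches,
$$\begin{aligned}
f_{\sigma\sigma}&=\rho^2\big[y(s)+G_2''(s+\varepsilon t)-G_2''(s)\big],\\
f_{\sigma t}&=\rho\varepsilon\,G_2''(s+\varepsilon t),\\
f_{tt}&=\varepsilon^2G_2''(s+\varepsilon t)+G_3''(t).
\end{aligned}$$
Let $\Omega$ be the norm of this Hessian at the origin, and put $h_2=|G_2''(s_0)|$. Since $|\varepsilon|\le\rho$, each of
$$\rho^2|y(s_0)|,\qquad\rho|\varepsilon|h_2,\qquad\varepsilon^2h_2,\qquad|G_3''(0)|$$
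is $O(\Omega)$. By (5), every displayed term of the Hessian varies by $O(\kappa\Omega)$ on $[-20,20]^2$, with the possible exception of $\rho^2y(s)$. Here the difference $G_2''(s+\varepsilon t)-G_2''(s)$ is treated as one term.

In case (i), factoring the polynomial gives $|y(s)-y(s_0)|\le C\kappa|y(s_0)|+C\eta$. In case (ii), (5) gives
$$\rho^2|y(s)-y(s_0)|\le C\kappa\rho^3\big(|y(s_0)|+2h_2\big)\le C\kappa\Omega.$$
So the Hessian varies by at most $C\kappa\Omega+C\eta$ in both cases.

The patch contains a ball of radius $H^{-7}$ in $E$. Lemma 6 therefore gives $\Omega\ge H^{-C}$ once $A$ is large. Choose $\kappa$ small and rotate to the eigenvectors of the Hessian at the origin. This proves (b). ∎

**Lemma 8.** *For each chart of Lemma 7, one can generate in polynomial time a list of parallelograms such that every near-optimal point in $[-2,2]^2$ lies in a thin member of the list.*

**Proof:** Work with $F(s,t)$, and replace $\eta$ by $\eta/\Omega\le H^{-A+C}$. Let $p=(s_*,t_*)$ be near-optimal, and put $m=F(p)$. The first candidate is the square $[-10,10]^2$.

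Suppose that $F(p')\le m-\delta$ at some $p'\in[-7,7]^2$, where $0<\delta\le1$ is a fixed constant. Consider the half-disc of radius $\sqrt\delta$ about $p'$ on which $\langle\nabla F(p'),\cdot-p'\rangle\le0$. The Hessian bound gives $F<m-\eta$ there, so the square is thin by (T1).

Such a point exists if $F_{tt}<0$: take one of $p\pm(0,1)$. It also exists if $|\nabla F(0)|>5$: take a unit step from $p$ against the gradient. We may therefore assume (4), so that the valley is defined.

By Lemma 4 and the implicit function theorem, $V-F(0)$ is holomorphic and bounded on a fixed complex neighbourhood of $[-2,2]$. We can evaluate $V$ by bisection. Chebyshev interpolation then gives a polynomial $\widetilde V$ of degree $O(\log H)$ with $|V-\widetilde V|\le\eta$ on $[-2,2]$.

The remaining candidates are
$$\{|s-a|\le\ell,\ |t-T_a(s)|\le w\}.\tag{6}$$
Here $a$ is $\pm2$ or a critical point of $\widetilde V$ in $[-2,2]$, and $\ell,w$ are powers of two between $\eta$ and $8$. If $\widetilde V$ is constant, use only $a=\pm2$.

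Let $I$ be the component of $\{s\in[-2,2]:V(s)\le m+10\eta\}$ that contains $s_*$. At an endpoint of $I$ other than $\pm2$, we have $\widetilde V\ge m+9\eta>\widetilde V(s_*)$. Hence $\widetilde V$ attains its minimum on $I$ at one of the listed points $a$. Put
$$h=m+10\eta-V(a).$$
Then $h\ge8\eta$, and $V$ oscillates by at most $2h$ on $I$.

If $h$ exceeds a small fixed constant, the point $p'=(a,\gamma(a))$ shows that the square is thin. Otherwise, Lemma 5 and (4) show that
$$R=\{s\in I,\ |t-T_a(s)|\le C\sqrt h\}$$
contains $p$, lies in the square, and satisfies $|F-V(a)|\le C'h$ throughout.

If $h\le22\eta$ or $|I|<\eta$, then $R$ lies in a candidate (6) of area $O(\sqrt\eta)$. This candidate is thin by (T2) and Lemma 7(a).

In the remaining case, map $R$ to a unit square and apply Lemma 4 to $F-V(a)$. On the copy of $R$ shrunk about $(a,\gamma(a))$ by a fixed factor, we obtain
$$F\le V(a)+h/2<m-\eta.$$
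This copy contains no lattice points. Some candidate (6) contains $R$ and has at most eight times its area, so it is thin by (T1). ∎

Together, the three cases solve the branching problem.

**Proposition 9.** *There are a constant $A$ and an algorithm with the following property. Given a flat $E$ of positive dimension and a normalized reduced vector $z$, each described by $O(\log H)$ bits, it lists flats of dimension $\dim E-1$ in $E$ that contain every near-optimal point. It runs in time polynomial in $\log H$.*

## 6. Compressive Power of Symmetry up to Dimension Seven

Proposition 9 reads only finitely many digits of its input. To obtain exact values, the network will use digits to select flats while carrying the real coefficients without rounding. It will renormalize on each flat, since cancellation can make those coefficients arbitrarily small.

### 6.1 Building Blocks

All networks in this section have zero biases. Maxima, minima and medians of a bounded number of values take $O(1)$ units. For $\lambda>0$, represent a bit $b$ *at scale $\lambda$* by the number $\beta=b\lambda$.

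1) **Boolean gates.** Conjunction is a minimum, and negation is $\lambda-\beta$. A Boolean circuit is thus simulated with $O(1)$ units per gate.

2) **Selection.** If $|u|\le C\lambda$, then
$$bu=\big(u-C(\lambda-\beta)\big)_+-\big(-u-C(\lambda-\beta)\big)_+ .$$
This lets a bit choose between two fixed linear maps. In particular, $O(\log n)$ selections rotate a complex number exactly by a multiple of $2\pi/n$ given in binary.

3) **Digit extraction.** For $0\le u_0<\lambda$ and $M=30\cdot2^k$, define
$$\beta_j=\min\big\{\lambda,\ M(u_j-\lambda/2)_+\big\},\qquad u_{j+1}=2u_j-\beta_j\qquad(0\le j<k).$$
These are the first $k$ binary digits of $u_0/\lambda$, at scale $\lambda$, provided that $u_0/\lambda$ is at distance at least $1/M$ from $2^{-k}\mathbb Z$.

For $z\in\mathbb C^3$, let $\lambda(z)$ be the largest modulus of its six real coordinates. For each such coordinate $\xi$, apply 3) to the thirteen shifts
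$$u_0=\frac{\xi+2\lambda}4+\frac{l\,2^{-k}\lambda}{13},\qquad l=0,\dots,12.$$
Since $2/M<2^{-k}/13$, each coordinate fails for at most one value of $l$. At least seven of the thirteen copies therefore produce a valid binary approximation of $z/\lambda$, with error $O(2^{-k})$.

### 6.2 The Exact Network

For a flat $E$ and a reduced $z$, let
$$h_E(z)=\max_{\theta\in\Lambda\cap E}\sum_j\operatorname{Re}\big(z_je^{i(\theta_j-\theta_j^E)}\big).$$
Call $(E,z)$ *visible* if this maximum is attained in $[0,2\pi]^3$.

**Lemma 10.** *For each $q\le3$ and each $H$, there is a network of size $(\log H)^{O(1)}$ with the following property. Its inputs are a reduced $z$ and the description, at scale $\lambda(z)$, of a $q$-dimensional flat $E$ with bound $H$. Its output is at most $h_E(z)$, and equals $h_E(z)$ if $(E,z)$ is visible.*

**Proof:** We use induction on $q$. For $q=0$, a reduced vector is zero and we return zero. In any dimension, $z=0$ makes all inputs zero, and a network without biases returns the correct value. So assume $\lambda=\lambda(z)>0$.

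Make the thirteen copies above, with $k=O(\log H)$ large enough for Proposition 9. In each copy, reset to zero the coefficients that must vanish on $E$, and simulate the algorithm of that proposition by a circuit. Pad its output to a fixed positive length with flats of dimension $q-1$ in $E$. In a valid copy, every exact maximizer in $[0,2\pi]^3$ is near-optimal for the rounded coefficients. It therefore lies in a listed flat.

For each listed flat $E'$, rotate $z_j$ by the angle $\theta_j^{E'}-\theta_j^E$. Collect the terms that are constant on $E'$ into a real number $c'$. Merge terms with equal or opposite frequencies, conjugating in the latter case. There are only boundedly many patterns of merging, and the circuit determines which one applies. Selection therefore computes $c'$ and the new reduced vector $z'$ exactly.

We have $\lambda(z')\le5\lambda$, so the map $\beta\mapsto\min\{\lambda(z'),5\beta\}$ transfers the description of $E'$ to scale $\lambda(z')$. Apply the network for dimension $q-1$, add $c'$, and take the maximum over the list.

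Always $c'+h_{E'}(z')\le h_E(z)$. If $E'$ contains a maximizer in $[0,2\pi]^3$, then equality holds and $(E',z')$ is visible. Each valid copy thus has the required property. The valid copies form a majority, so the median of the thirteen outputs has it too.

The number and bit lengths of the listed flats are polynomial in $\log H$. The recursion has only three levels, which gives the size bound. ∎

Take $E=\mathbb R^3$, with base point $0$ and a basis in Hermite normal form, so that $H=O(n)$. Every $(E,z)$ is visible by periodicity. Lemma 10 thus computes $h_\Lambda$ exactly, and Lemma 1 gives the main theorem. The bound on the weights is immediate from the building blocks.

**Theorem 11.** *Let $P\subset\mathbb R^d$, $d\le7$, be a polytope whose $N$ facets form $r$ orbits under its symmetry group. A rectifier network with at most*
$$C\,r\,(\log N)^C$$
*units computes $\|x\|_P$ exactly for every $x\in\mathbb R^d$. If $P$ contains the unit ball, its weights can be taken of magnitude at most $2^{C(\log N)^C}$.*

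### 6.3 Sharpness of the Threshold

An exact network for the gauge needs at least $\log N$ units, since each facet requires its own activation pattern. For one orbit, Theorem 11 is therefore optimal up to the power of the logarithm. Its networks obey the weight restriction in Theorem 3(a), so the two theorems place the threshold at dimension eight within the same model.

The complexity assumption in Theorem 3(a) cannot be weakened. Suppose that $\mathrm{NP}\subset\mathrm{P/poly}$. In any fixed dimension, binary search with an NP oracle finds a lattice point within $N^{-C}$ of the maximum in Lemma 1, so circuits of size $(\log N)^{O(1)}$ can also find one. Use a single round of digit extraction, selection and the median, with $2d+1$ copies. This produces exactly the approximating networks in Theorem 3(a).

## 7. Concluding Remarks

Up to dimension seven, every finite symmetry group allows a deep rectifier network to compress a convex boundary to polylogarithmic size per orbit of facets, with no mirrors required. From dimension eight onward this guarantee fails unless $\mathrm{NP}\subset\mathrm{P/poly}$, and in dimension eight a cyclic group already witnesses the failure.

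Two questions remain. We have not optimized the exponent in Theorem 11, and we do not know whether $O(\log N)$ units per orbit suffice. Also, Theorem 3 restricts the magnitude or precision of the weights, and our proof does not cover completely unrestricted real weights.
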